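# Minimal Witnesses for Integer Network Flow Problems in Randomized Near-Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A network flow problem with supplies, demands and arc capacities is infeasible exactly when some set of nodes has more net supply than its outgoing arcs can carry. Such a set is called a witness, and it is minimal if it contains no smaller witness. Aggarwal, Hao and Orlin find a minimal witness in a network with $n$ nodes and $m$ arcs in $O(nm\log(n^2/m))$ time. Their method depends on the preflow push algorithm and does not benefit from faster maximum flow algorithms.

For integer data of magnitude at most $U$, we give a randomized reduction of this problem to an expected $O(\log(nU))$ directed minimum cut problems and $O(\log^6 n\,\log(nU))$ maximum flow problems, each of size $O(m)$. Combined with recent algorithms for those two problems, it finds a minimal witness with high probability in $O(m\log^{O(1)}(nU))$ expected time. We also observe that, under the Strong Exponential Time Hypothesis, the lexicographically smallest witness cannot be found in $O(m^{2-\epsilon})$ time for any $\epsilon>0$.

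**Keywords:** network flows, infeasibility, minimal witness, directed minimum cut

## 1 Introduction

When a linear program has no solution, its author needs to know which part of the model is at fault. A standard response is to isolate a part that is infeasible by itself and cannot be reduced further [6], [12]. For network flow problems, such a part can be described by a set of nodes.

Let $G=(N,A)$ be a directed network with $n\ge2$ nodes and $m\ge n$ arcs, without loops or parallel arcs. Each node $v$ has a supply $b(v)$, with $b(N)=0$, and each arc has a nonnegative capacity. Throughout the paper, supplies and capacities are integers of magnitude at most $U$, and operations on $O(\log(nU))$-bit words take unit time. We write $u(S,S')$ for the total capacity of the arcs from $S$ to $S'$. The *surplus* of a set $S$ is

$$f(S)=b(S)-u(S,N-S),$$

and $S$ is a *witness* if $f(S)>0$. By Gale's theorem [10], a witness exists if and only if there is no feasible flow. A witness is *minimal* if none of its proper subsets is a witness.

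Aggarwal, Hao and Orlin [1] proved that finding a witness with the fewest nodes is NP-hard, whereas a minimal one can be found by testing the nodes in turn, with one maximum flow per test. Using ideas from the Hao-Orlin minimum cut algorithm [13], they carry out all the tests within the $O(nm\log(n^2/m))$ bound of the Goldberg-Tarjan algorithm [11]. We know of no later improvement. Joormann, Orlin and Pfetsch [14] compute an irreducible infeasible subsystem of the flow constraints with one maximum flow. That is a different problem: it calls for a violated cut with a connected side, and a connected witness need not be minimal.

The neighboring problems have advanced considerably. Maximum flow can be solved in almost-linear time [4] and, by a recent preprint of Wice [18], in near-linear expected time. For directed minimum cut, Cen et al. [5] broke the $nm$ barrier, and Quanrud [17] and Mosenzon [16] gave almost-linear time approximation schemes. Fleischmann, Li, Saranurak and Wang [9] then reduced the exact problem, with polynomially bounded capacities, to maximum flow problems of total size $\tilde O(m)$. (The notation $\tilde O$ hides powers of $\log n$.)

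These results allow one to *test* a witness for minimality in near-linear time. A failed test, however, may remove only one node, so repeating it gives a bound of order $nm$ again. Our contribution is a procedure that removes enough nodes between tests that $O(\log(nU))$ tests suffice in expectation. The procedure uses any maximum flow algorithm as a subroutine (Theorem 4). With [9] and [18], the expected running time is

$$O\big(m\log^{O(1)}(nU)\big).$$

The output is always a witness, and it is minimal with high probability (Theorem 5). For polynomially bounded data, this improves on [1] by a factor of $n/\log^{O(1)}n$ and is optimal up to logarithmic factors. Unlike the algorithm of [1], ours is randomized and is not strongly polynomial.

Section 2 gives two hardness results that explain the design of the algorithm, and Section 3 gives its outline. Section 4 reviews the shrink-wrapping technique of [16] and [17], which we use as a subroutine. Section 5 presents the new procedure, Section 6 analyzes it, and Section 7 concludes.

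## 2 Hardness of related witness problems

We first note that a directed minimum cut problem is contained in our problem. In a network with a root node $r$, a *rooted cut* is a nonempty set $X$ of nodes with $r\notin X$. Its capacity is that of the arcs entering $X$.

**The rooted cut problem:**

*Input:* A capacitated directed network on a node set $V$, a root $r\in V$, and a positive integer $k$.

*Question:* Is there a rooted cut of capacity less than $k$?

**Theorem 1** *The rooted cut problem reduces in linear time to finding one minimal witness.*

**Proof:** Add an isolated node $t$, put $b(r)=k$ and $b(t)=-k$, and let all other supplies be zero. The witnesses are the sets $S$ with $r\in S\subseteq V$ and $u(S,V-S)<k$. If there is no rooted cut of capacity less than $k$, then $V$ is the only witness. Otherwise $V$ is not minimal, and every minimal witness differs from $V$. □

A natural plan is to speed up the node-by-node tests in a fixed order, discarding each node if the remaining nodes still contain a witness. This computes the following minimal witness.

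**The ordered witness problem:**

*Input:* An infeasible network flow problem and an ordering of its nodes.

*Output:* The witness whose incidence vector is lexicographically smallest.

The orthogonal vectors problem asks, for two families $\mathcal A,\mathcal B$ of $k$ vectors each in $\{0,1\}^d$, whether some $\alpha\in\mathcal A$ is orthogonal to some $\beta\in\mathcal B$. An algorithm for it with running time $k^{2-\epsilon}d^{O(1)}$ would refute the Strong Exponential Time Hypothesis [19]. The next proof uses a standard reachability construction; see, for example, Borassi [3].

**Theorem 2** *Let $0<\epsilon<1$. If the ordered witness problem with $U\le n$ can be solved in $O((n+m)^{2-\epsilon})$ time, then the orthogonal vectors problem can be solved in $O((kd)^{2-\epsilon})$ time.*

**Proof:** Create a node for each vector, a node for each coordinate, and an isolated node $t$. Include an arc $(\alpha,j)$ when $\alpha_j=1$ and an arc $(j,\beta)$ when $\beta_j=1$, each of capacity $k$. The nodes of $\mathcal A$ have supply 1, node $t$ has supply $-k$, and the others have supply 0.

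A set is a witness exactly when it meets $\mathcal A$, avoids $t$, and has no outgoing arc. Hence some witness omits $\beta$ if and only if some $\alpha$ has no path to $\beta$, that is, if and only if some $\alpha$ is orthogonal to $\beta$. Place $\mathcal B$ first in the ordering. The lexicographically smallest witness then omits a node of $\mathcal B$ if and only if an orthogonal pair exists. □

Accordingly, our algorithm calls a minimum cut subroutine, and it chooses for itself the order in which nodes are discarded.

## 3 Overview of the Algorithm

The function $f$ is supermodular:

$$f(S)+f(S')\le f(S\cup S')+f(S\cap S').$$

Put $F(R)=\max\{f(S):S\subseteq R\}$, and note that $F(R)\ge f(\emptyset)=0$. We call $R$ *tight* if $f(R)=F(R)$. The operation $\mathit{Tighten}(R)$ returns a subset of $R$ with surplus $F(R)$. Such a subset is tight.

For $X\subseteq R$, the *loss* from removing $X$ is

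$$g_R(X)=f(R)-f(R-X)=b(X)-u(X,N-R)+u(R-X,X).$$

The function $g_R$ is submodular, with $g_R(\emptyset)=0$. It is nonnegative when $R$ is tight.

**Lemma 1** *If $R$ is tight and $S,X\subseteq R$, then $g_S(X\cap S)\le g_R(X)$.*

**Proof:** Supermodularity and tightness give

$$f(S)+f(R-X)\le f(S\cup(R-X))+f(S-X)\le f(R)+f(S-X).\qquad\square$$

The *size* $w(v)$ of a node is one plus the number of arcs of $G$ entering it. Thus $w(N)=n+m$. The minimizers of a submodular function are closed under intersection, so there is a unique smallest one. The next two lemmas are standard constructions. The second is in the same spirit as the reduction from second minimum cut to directed minimum cut in [2].

**Lemma 2** *Let $P\subseteq R$, and let $y$ assign a number to each node of $P$. The smallest minimizer of $g_R(X)+y(X)$ over $X\subseteq P$ can be found by one maximum flow computation on a network of size $O(w(P))$. After $O(m)$ preprocessing for $R$, the additional time is $O(w(P))$.*

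**Proof:** The objective equals $u(P-X,X)+a(X)$, where

$$a(v)=b(v)-u(v,N-R)+u(R-P,v)+y(v).$$

Take the subnetwork induced by $P$, and add a source $s$ and a sink $t$. Add an arc $(s,v)$ of capacity $a(v)$ if $a(v)>0$, and an arc $(v,t)$ of capacity $-a(v)$ if $a(v)<0$. Let $C$ be the total capacity entering $t$.

The cut with sink side $X\cup\{t\}$ has capacity $g_R(X)+y(X)+C$. The smallest minimizer therefore consists of the nodes of $P$ that can reach $t$ in the residual network of a maximum flow. If the values $b(v)-u(v,N-R)$ are precomputed, the network can be built by scanning the arcs entering the nodes of $P$. □

In particular, taking $P=R$ and $y=0$ implements $\mathit{Tighten}(R)$ with one maximum flow.

**Lemma 3** *If $R$ is tight and nonempty, then a nonempty $X\subseteq R$ of least loss can be found by one maximum flow computation and one minimum rooted cut computation, each of size $O(m)$.*

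**Proof:** Use the network of Lemma 2 with $P=R$ and $y=0$. Since $g_R\ge0$ and $g_R(\emptyset)=0$, a maximum flow has value $C$ and saturates every arc entering $t$. The residual capacity of the cut with sink side $X\cup\{t\}$ is its capacity minus $C$, which is $g_R(X)$. None of this residual capacity enters $t$. Delete $t$ from the residual network and take $s$ as the root. Each rooted cut $X$ now has capacity $g_R(X)$. □

The algorithm is outlined in Figure 1. Each pass through the loop is a *phase*. Let $B$ denote the surplus of $R$ at the start of the phase. We call a set *settled* if each of its proper subsets has surplus less than $7B/8$. The procedure *Peel*, given in Section 5, takes a tight witness $R$ and has two properties.

**(P1)** It always returns a tight witness contained in $R$.

**(P2)** With probability at least $1/2$, the witness it returns is settled.

```
Algorithm Scaling-Witness;
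begin
  R := Tighten(N);
  if f(R) = 0 then report that the problem is feasible and stop;
  loop
    R := Peel(R);
    find a nonempty X ⊆ R that minimizes g_R(X);
    if f(R − X) ≤ 0 then return R;
    R := Tighten(R − X);
  end loop;
end;
```

Figure 1: Outline of the algorithm

Let $B_0=F(N)$ be the largest surplus of any set. Then $B_0\le nU$.

**Theorem 3** *Suppose that the problem is infeasible and that Peel satisfies (P1) and (P2). Then Scaling-Witness returns a minimal witness. It performs at most $n$ phases, and at most $2(1+\log_{8/7}B_0)$ phases in expectation. If the minimization may return a nonoptimal nonempty $X$, these bounds still hold and the output is still a witness.*

**Proof:** The set $R$ is always a tight witness, and it shrinks in every phase except possibly the last. Hence there are at most $n$ phases, and the surplus never increases. If the last minimization is exact, every proper subset of the output has surplus at most $f(R-X)\le0$, so the output is minimal.

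Call a phase good if *Peel* returns a settled set. Whichever nonempty $X$ is chosen, a good phase either ends the algorithm or reduces the surplus below $7B/8$. The surplus is a positive integer, so there are at most $1+\log_{8/7}B_0$ good phases. Given the past, each phase is good with probability at least $1/2$. The expected number of phases is therefore at most twice this bound. □

## 4 The Shrink-Wrapping Algorithm

This section describes how to find sets of small loss around many nodes at once. The method is due to Quanrud [17], who named it, and independently to Mosenzon [16], who builds on [7]. A related penalty on large sets appears in [5]. We need the method to return one canonical set for each node, so we give the proofs for this version.

Fix a tight set $R$ and numbers $\mu,\lambda>0$, and put

$$c(X)=g_R(X)+\mu\,w(X).$$

Then $c$ is submodular and $c(X)\ge\mu w(X)\ge0$. For $v\in R$, let $M(v)$ be the smallest minimizer of $c$ among the sets $X$ with $v\in X\subseteq R$. We call $v$ *cheap* if $c(M(v))<\lambda$. The procedure in Figure 2 takes a set $T$ of *terminals* and a set $P$ with $T\subseteq P\subseteq R$.

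```
Procedure Wrap(T, P);
begin
  if T = ∅ then return;
  Q := the smallest minimizer of c(X) − λ|X ∩ T| over X ⊆ P;
  if |T| = 1 then
    output Q if it is nonempty
  else
  begin
    split T ∩ Q into T1 and T2, with sizes differing by at most one;
    Wrap(T1, Q);  Wrap(T2, Q);
  end;
end;
```

Figure 2: The procedure *Wrap*

**Lemma 4** *The sets output by $\mathit{Wrap}(T,R)$ are exactly the sets $M(v)$ for the cheap nodes $v\in T$.*

**Proof:** Consider a call $\mathit{Wrap}(T,P)$ and a cheap $v\in T$ with $M=M(v)\subseteq P$. Submodularity and the optimality of $Q$ give

$$c(M)-c(M\cap Q)\ \ge\ c(M\cup Q)-c(Q)\ \ge\ \lambda\,|(M-Q)\cap T|.$$

If $v\notin Q$, this gives $c(M)\ge\lambda$, a contradiction. So $v\in M\cap Q$ and $c(M\cap Q)\le c(M)$. Since $M$ is the smallest minimizer, $M\subseteq Q$.

By induction, every cheap terminal $v$ reaches a call with $T=\{v\}$ and $M(v)\subseteq Q$. In that call $M(v)$ has an objective value no larger than that of $Q$, so $Q=M(v)$. In a call with $T=\{v\}$ where $v$ is not cheap, the objective is nonnegative, so $Q=\emptyset$. □

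**Lemma 5** *The recursion of $\mathit{Wrap}(T,R)$ has depth $O(\log n)$. The total size of its maximum flow problems, and its remaining work, are $O(m+(\lambda/\mu)|T|\log n)$.*

**Proof:** A call at depth $d$ has at most $\lceil|T|/2^d\rceil$ terminals, which bounds the depth. In a call with terminal set $T'$, comparing $Q$ with the empty set gives

$$\mu w(Q)\le c(Q)\le\lambda|T'|.$$

By Lemma 2, the two children of this call use networks of size $O((\lambda/\mu)|T'|)$. The terminal sets at any one depth are disjoint, and the first call uses a network of size $O(m)$. Summing over the depths gives the bound. □

## 5 The Minimal Witness Algorithm

We now specify *Peel*. For an input of surplus $B$, its parameters are

$$K=\lceil\log_2(n+m)\rceil+1,\qquad \lambda=\frac B2,\qquad \eta=\frac{B}{16K^2}.$$

They remain fixed during the call.

The procedure, shown in Figure 3, works in *rounds*. In each round, and for each *scale* $i=0,\dots,K-1$, it samples terminals at a rate of about one per $2^i$ units of size and wraps them with the penalty $\mu=\eta/2^i$. This choice of terminals and penalties follows [17], where the aim is to find a single cut. Here we remove all the sets found, tighten what remains, and repeat. If removing all the sets would leave no witness, we say that the round *overshoots*, and we remove only as many as we can afford.

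```
Procedure Peel(R);
begin
  B := f(R), and set λ and η as above;
  repeat 96K² times
  begin
    for i := 0 to K − 1 do
    begin
      put each v ∈ R into T_i independently
          with probability min{1, w(v)/2^i};
      run Wrap(T_i, R) with μ = η/2^i and threshold λ;
    end;
    let X_1, ..., X_k be all the sets output in this round;
    let Y_j denote X_1 ∪ ... ∪ X_j, with Y_0 = ∅;
    if F(R − Y_k) > 0 then
      R := Tighten(R − Y_k)
    else
    begin
      find by binary search the largest j with F(R − Y_j) > 0;
      return Tighten(R − Y_j);
    end;
  end;
  return R;
end;
```

Figure 3: The procedure *Peel*

**Lemma 6** *Peel satisfies (P1). If a round overshoots, the returned witness is settled.*

**Proof:** Every set assigned to $R$ or returned is tight, has positive surplus, and lies in the previous $R$. The binary search is valid because $F(R-Y_j)$ is nonincreasing in $j$ and positive for $j=0$.

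Suppose that a round overshoots, and let $S$ be the returned set. Then $j<k$ and $S-X_{j+1}\subseteq R-Y_{j+1}$, so $f(S-X_{j+1})\le0$. By Lemmas 1 and 4,

$$f(S)\le g_S(X_{j+1}\cap S)\le g_R(X_{j+1})<\lambda=B/2.$$

Since $S$ is tight, all its subsets have surplus less than $B/2$. □

## 6 Correctness, Time Bounds and Implementation

It remains to prove (P2). There are two difficulties. A terminal sampled from a large set of small loss may have a much smaller set of its own, so that most of the large set survives. Also, each removal can create new cheap nodes. We handle both with a potential function. The argument has the following steps.

1. Each node has a *price*, which combines the loss and the logarithm of the size of a set containing it. Prices never rise, and a price falls when much of the corresponding set is removed (Lemma 7).
2. The potential is at most $2^K$, and it is at least $2^{-2K}$ while the witness is not settled (Lemma 8).
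3. On a suitably weighted average, one round removes a constant fraction of the sets that determine the low prices (Lemma 9).
4. While the witness is not settled, one round reduces the expected potential by a factor of $1-1/(32K)$ (Lemma 10).
5. Property (P2) holds (Lemma 11).

Fix a call of *Peel*. Below, $R$ is any tight subset of its input, so $f(R)\le B$. The *price* of $v\in R$ is

$$p_R(v)=\min\Big\{\,g_R(X)+\eta\Big(i+\frac{w(X)}{2^i}\Big)\ :\ v\in X\subseteq R,\ \ i\in\{0,\dots,K-1\}\Big\}.$$

Choose a scale $i_v$ that attains this minimum, and let $M_v$ be the set $M(v)$ of Section 4 for $\mu=\eta/2^{i_v}$. The pair $(M_v,i_v)$ attains the price. It depends on $R$ but not on the terminals subsequently sampled. Prices are used only in the analysis.

**Lemma 7** *Let $v\in R$.*

*(a) Every $z\in M_v$ satisfies $p_R(z)\le p_R(v)$.*

*(b) If $R'\subseteq R$ is tight and contains $v$, then*

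$$p_{R'}(v)\le p_R(v)-\eta\max\Big\{0,\ 1-\frac{w(M_v\cap R')}{2^{i_v}}\Big\}.$$

**Proof:** Part (a) holds because $(M_v,i_v)$ is a candidate pair for $z$.

For (b), we first show that $w(M_v)\ge2^{i_v}$. This is clear if $i_v=0$. Otherwise, lowering the scale by one changes the objective by $\eta(w(M_v)/2^{i_v}-1)$, which must be nonnegative.

Now $(M_v\cap R',i_v)$ is a candidate pair for $v$ in $R'$. By Lemma 1,

$$p_{R'}(v)\le p_R(v)-\eta\,\frac{w(M_v)-w(M_v\cap R')}{2^{i_v}}.$$

The last fraction is nonnegative, and it is at least $1-w(M_v\cap R')/2^{i_v}$. □

Let $\ell_R(v)=B-F(R-v)$. This is the least total loss, counted from the start of the phase, at which $v$ can still be discarded. It never decreases as $R$ shrinks. Put $\sigma=2K\eta=B/(8K)$, and define the potential $\Phi$ by

$$\phi_R(v)=2^{(p_R(v)-2\ell_R(v))/\sigma},\qquad \Phi(R)=\sum_{v\in R}w(v)\,\phi_R(v).$$

Over time, $\phi_R(v)$ falls whenever the price of $v$ falls. At any fixed time, however, the term $-2\ell_R(v)$ gives the nodes of lower price the larger values, up to a factor of two. We need both properties.

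Let $Z=\{v\in R:p_R(v)<\lambda\}$, and let $\Phi_Z$ be the contribution of $Z$ to $\Phi(R)$.

**Lemma 8** *(a) If $v,z\in R$ and $p_R(z)\le p_R(v)$, then $\phi_R(v)\le2\phi_R(z)$.*

*(b) $\Phi(R)\le2^K$.*

*(c) If $R$ is not settled, then $\Phi(R)\ge2^{-2K}$ and $\Phi_Z\ge\Phi(R)/2$.*

**Proof:** Let $D=B-f(R)\ge0$. The least value of $g_R(X)$ over the sets containing $v$ is $f(R)-F(R-v)=\ell_R(v)-D$. Since $w(N)\le2^{K-1}$, the scale $K-1$ adds at most $K\eta=\sigma/2$ to the loss of any set. Hence

$$\ell_R(v)-D\ \le\ p_R(v)\ \le\ \ell_R(v)-D+\sigma/2.$$

Substituting in the definition of $\phi_R$ gives

$$2^{-(p_R(v)+2D)/\sigma}\ \le\ \phi_R(v)\ \le\ 2\cdot2^{-(p_R(v)+2D)/\sigma}.\tag{1}$$

Part (a) follows from (1). Prices are nonnegative, so (1) also gives $\Phi(R)\le2w(N)\le2^K$.

If $R$ is not settled, it has a proper subset $S$ with $f(S)\ge7B/8$. Any $v\in R-S$ has $\ell_R(v)\le B/8$, and therefore $\phi_R(v)\ge2^{-B/(4\sigma)}=2^{-2K}$. On the other hand, $\lambda/\sigma=4K$. By (1), the nodes of $R-Z$ contribute at most $2w(N)\,2^{-4K}\le2^{-3K}$, which is at most $\Phi(R)/2$. □

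Now consider a round that starts with $R$. Let $Y$ be the union of all the sets it finds, and for $v\in Z$ put

$$\rho_v=\frac{w(M_v-Y)}{2^{i_v}}.$$

Expectations in the next two lemmas are over the samples of this round. The calculation resembles the analysis of sampling by inverse degree in Luby's independent set algorithm [15]. A node that lies in many of the sets $M_v$ is likely to be removed, and a node that lies in few of them contributes little.

**Lemma 9** $\displaystyle \mathbb E\Big[\sum_{v\in Z}w(v)\,\phi_R(v)\,\rho_v\Big]\le\frac34\,\Phi_Z.$

**Proof:** By Lemma 7(a), $M_v\subseteq Z$ for every $v\in Z$. For $z\in Z$, define

$$a_z=\sum_{v\in Z:\ z\in M_v}\frac{w(v)}{2^{i_v}}.$$

Each $v\in Z$ is cheap at scale $i_v$, because $p_R(v)<\lambda$. By Lemma 4, $M_v\subseteq Y$ whenever $v\in T_{i_v}$. The events $v\in T_{i_v}$ are independent, and

$$\Pr[v\notin T_{i_v}]=\max\{0,\,1-w(v)/2^{i_v}\}\le\exp(-w(v)/2^{i_v}).$$

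It follows that $\Pr[z\notin Y]\le e^{-a_z}$. Exchanging the order of summation and using Lemmas 7(a) and 8(a), we obtain

$$
\begin{aligned}
\mathbb E\Big[\sum_{v\in Z}w(v)\phi_R(v)\rho_v\Big]
&=\sum_{z\in Z}w(z)\Pr[z\notin Y]\sum_{v\in Z:\ z\in M_v}\frac{w(v)}{2^{i_v}}\,\phi_R(v)\\
&\le\sum_{z\in Z}2\,w(z)\,\phi_R(z)\,a_ze^{-a_z}.
\end{aligned}
$$

Finally, $ae^{-a}\le1/e$ for all $a\ge0$, and $2/e<3/4$. □

**Lemma 10** *Suppose that $R$ is not settled, and let $R'=\mathit{Tighten}(R-Y)$, whether or not $R'$ is a witness. Then*

$$\mathbb E[\Phi(R')]\le\Big(1-\frac1{32K}\Big)\Phi(R).$$

**Proof:** For $v\in R'$ we have $p_{R'}(v)\le p_R(v)$ and $\ell_{R'}(v)\ge\ell_R(v)$, so $\phi_{R'}(v)\le\phi_R(v)$.

If also $v\in Z$, we apply Lemma 7(b), noting that $M_v\cap R'\subseteq M_v-Y$. Since $\eta/\sigma=1/(2K)$ and $2^{-x}\le1-x/2$ for $0\le x\le1$,

$$\phi_{R'}(v)\le\phi_R(v)\,2^{-\max\{0,\,1-\rho_v\}/(2K)}\le\phi_R(v)\Big(1-\frac{1-\rho_v}{4K}\Big).$$

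A node of $Z-R'$ contributes nothing to $\Phi(R')$, and for such a node the right-hand side is still nonnegative. Summing over the nodes gives

$$\Phi(R')\le\Phi(R)-\frac1{4K}\sum_{v\in Z}w(v)\phi_R(v)(1-\rho_v).$$

By Lemma 9, the last sum has expectation at least $\Phi_Z/4$. By Lemma 8(c), this is at least $\Phi(R)/8$. □

**Lemma 11** *Peel satisfies (P2).*

**Proof:** Let $\Psi_j$ be the potential of the witness after $j$ rounds if none of these rounds overshoots and that witness is not settled. Otherwise let $\Psi_j=0$. Every subset of a settled set is settled, so $\Psi_j=0$ implies $\Psi_{j+1}=0$. Lemma 10 therefore gives

$$\mathbb E[\Psi_{j+1}]\le\Big(1-\frac1{32K}\Big)\mathbb E[\Psi_j].$$

For $J=96K^2$, Lemma 8(b) now yields $\mathbb E[\Psi_J]\le2^Ke^{-3K}$.

If the returned witness is not settled, then no round overshoots, by Lemma 6, and $\Psi_J\ge2^{-2K}$, by Lemma 8(c). By Markov's inequality, this has probability at most $(2/e)^{3K}<1/2$. □

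We now count the work in one phase. Recall that $K=O(\log n)$.

1. **Wrapping.** At scale $i$ we have $\lambda/\mu=8K^22^i$ and $\mathbb E|T_i|\le(n+m)/2^i$. By Lemma 5, the flow problems for one scale have expected total size $O(mK^3)$. Problems at the same recursion depth do not depend on one another. They can be grouped into networks of size $O(m)$ by identifying their sources and identifying their sinks. One scale thus takes an expected $O(K^3)$ flow computations of size $O(m)$. Over $K$ scales and $96K^2$ rounds, the total is $O(K^6)$.

2. **Tightening and binary search.** Each round uses one further flow computation. The binary search occurs at most once and uses $O(\log n)$ flow computations, since $k\le nK$. To form the sets $Y_j$, we label each node with the index of the first output set containing it.

3. **Testing for minimality.** By Lemma 3, the test and the subsequent tightening use two flow computations and one minimum rooted cut computation.

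4. **Remaining work.** Sampling, building the networks and reading their cuts take expected time $O(mK^6)$.

The capacities at scale $i$ become integers of magnitude $n^{O(1)}U$ when multiplied by $16K^22^i$. The bounds above hold for each phase given the earlier phases, so we may multiply them by the expected number of phases in Theorem 3. This proves the reduction.

**Theorem 4** *Consider an infeasible network flow problem with integer data of magnitude at most $U$ and largest surplus $B_0\le nU$. Given exact subroutines for maximum flow and minimum rooted cut, Scaling-Witness always returns a minimal witness. In expectation it uses $O(\log(2B_0))$ minimum rooted cut computations, $O(\log^6n\,\log(2B_0))$ maximum flow computations, and $O(m\log^6n\,\log(2B_0))$ additional time. Every subproblem has $O(m)$ nodes and arcs, and integer capacities at most $n^{O(1)}U$.*

To obtain a running time, we use three known results. An *arborescence* is a spanning tree directed away from the root.

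**(A)** (Wice [18, Corollary 5.1].) An integral maximum flow in a network with integer capacities at most $U$ can be computed, always correctly, in $O(m\log^{O(1)}(nU))$ expected time.

**(B)** (Fleischmann et al. [9, Theorem 1.1], proved there in the rooted form.) For polynomially bounded positive integer capacities, a minimum rooted cut can be computed with high probability using maximum flow problems of total size $\tilde O(m)$ and $\tilde O(m)$ additional time.

**(C)** ([9, Lemma 2.2].) Let $H$ be an arborescence, and let the vector $q$ dominate a convex combination of incidence vectors of arborescences. One can sample an arborescence $H'$ with $\mathbb E[\mathbf 1_{H'}]\le(\mathbf 1_H+q)/2$, using one maximum flow problem of size $\tilde O(m)$ and $\tilde O(m)$ additional time.

For polynomially bounded $U$, (A) and (B) suffice. For larger $U$, we apply the argument of [9] to rounded capacities and recover the exact cut by the centroid method of [5]. We include the details for completeness.

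**Lemma 12** *For integer capacities at most $U$, one can find a rooted cut that is minimum with probability at least $1/2$, using maximum flow problems of total size $\tilde O(m)$ and $O(m\log^{O(1)}(nU))$ additional time.*

**Proof:** Discard the arcs of capacity zero. If some nodes are unreachable from the root, they form a minimum cut. Otherwise, fix a minimum rooted cut $X^*$, of capacity $\kappa$. Let $\gamma$ be the largest number such that the arcs of capacity at least $\gamma$ contain an arborescence. It can be found by binary search, and $\gamma\le\kappa\le m\gamma$.

Put $\delta=\gamma/(10m)$, and give each arc $e$ the rounded capacity

$$u'_e=\lceil\min\{u_e,m\gamma\}/\delta\rceil\le10m^2.$$

Every rooted cut has rounded capacity at least $\kappa/\delta$, while $X^*$ has rounded capacity at most $\kappa/\delta+m\le1.1\,\kappa/\delta$. Use (B) to compute the least rounded capacity $\kappa'$ of a rooted cut, with success probability at least $2/3$. Suppose that it succeeds. By Edmonds' theorem [8], the capacities $u'$ admit a packing of $\kappa'$ arborescences. Hence $q=u'/\kappa'$ satisfies the hypothesis of (C). The sum of $q$ over the arcs entering $X^*$ is at most $1.1$.

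Start from any arborescence and apply (C) $\lceil\log_2(10n)\rceil$ times, obtaining $H$. The number of arcs of $H$ entering $X^*$ is at least 1 and has expectation at most $1.2$. It therefore equals 1 with probability at least $0.8$. In that event, all but one of the nodes of $X^*$ have their parent in $X^*$, so $X^*$ induces a connected subtree of $H$.

Delete the root from $H$ and regard the components as undirected trees, called pieces. Split each piece recursively by deleting a centroid, that is, a node whose removal leaves components with at most half the nodes of the piece. For each piece $P$ with centroid $z$, find a set $X$ with $z\in X\subseteq P$ whose capacity under $u$ is least. This is a maximum flow problem of size $O(w(P))$, obtained by contracting the nodes outside $P$ into the root. There are $O(\log n)$ levels of disjoint pieces, so the total size is $O(m\log n)$. Return the best set found.

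If $X^*$ induces a connected subtree, the smallest piece containing $X^*$ has its centroid in $X^*$, and the returned cut is minimum. The success probability is thus at least $(2/3)(0.8)>1/2$. If an error in (B) makes a later step fail or exceed its work bound, we return an arbitrary rooted cut. □

**Theorem 5** *For every constant $d>0$, there is a randomized algorithm that takes an infeasible network flow problem with integer data of magnitude at most $U$ and returns a witness in $O(m\log^{O(1)}(nU))$ expected time. The witness is minimal with probability at least $1-n^{-d}$.*

**Proof:** Solve each minimum rooted cut problem by taking the best of $\lceil(d+1)\log_2n\rceil$ independent runs of Lemma 12, and solve every flow problem by (A). There are at most $n$ phases, so all the cuts are minimum with probability at least $1-n^{-d}$. In that event the output is minimal. By Theorem 3, the output is a witness, and the bound on the expected number of phases holds, even if a cut is not minimum. The counts in Theorem 4 then give the running time. □

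Using the maximum flow algorithm of [4] in place of (A) gives the bound $m^{1+o(1)}\log^{O(1)}(2U)$, independently of [18].

The authors of [1] suggest letting the user name nodes that the witness must include or exclude. The same time bound covers this use.

**Corollary 1** *Let $I$ and $E$ be disjoint sets of nodes. With the assumptions, time bound and success probability of Theorem 5, one can find a set that is minimal among the witnesses $S$ with $I\subseteq S\subseteq N-E$, or report that there is no such witness.*

**Proof:** If $I\ne\emptyset$, choose $r\in I$. Add capacity $nU$ from every other node to $r$, and from $r$ to every other node of $I$. A nonempty set that does not contain $I$ now has outgoing capacity at least $nU$ and is not a witness. The surplus of a set containing $I$ is unchanged. Run the algorithm starting from $\mathit{Tighten}(N-E)$. If that set has surplus zero, report that no such witness exists. □

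## 7 Conclusion

For integer data, finding a minimal witness reduces to an expected $O(\log(nU))$ directed minimum cut problems and $O(\log^6n\,\log(nU))$ maximum flow problems. With current algorithms for these, a minimal witness can be found with high probability in $O(m\log^{O(1)}(nU))$ expected time. The main step is the analysis of *Peel*: with probability at least $1/2$, after $O(\log^2n)$ rounds of removing sampled sets, every smaller witness has lost a constant fraction of the surplus.

The result is a worst-case bound. We have not optimized the logarithmic factors or tested the algorithm in practice. We leave open whether the sampling in *Peel* can be made deterministic, and whether the number of subroutine calls can be bounded by a power of $\log n$ alone.

## References

[1] Aggarwal, C. C., J. Hao and J. B. Orlin. 1994. *Diagnosing Infeasibilities in Network Flow Problems.* MIT Sloan School Working Paper 3696. Journal version, with R. K. Ahuja: Mathematical Programming 81 (1998), 263-280.

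[2] Baswana, S., K. Bhanja and A. Roy. 2025. *Faster Algorithm for Second (s,t)-Mincut and Breaking Quadratic Barrier for Dual Edge Sensitivity for (s,t)-Mincut.* Proceedings of ESA 2025, 68:1-68:19.

[3] Borassi, M. 2016. *A Note on the Complexity of Computing the Number of Reachable Vertices in a Digraph.* arXiv:1602.02129.

[4] van den Brand, J., L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, S. Sachdeva and A. Sidford. 2023. *A Deterministic Almost-Linear Time Algorithm for Minimum-Cost Flow.* Proceedings of FOCS 2023. arXiv:2309.16629.

[5] Cen, R., J. Li, D. Nanongkai, D. Panigrahi, K. Quanrud and T. Saranurak. 2021. *Minimum Cuts in Directed Graphs via Partial Sparsification.* Proceedings of FOCS 2021, 1147-1158.

[6] Chinneck, J. W. and E. W. Dravnieks. 1991. *Locating Minimal Infeasible Constraint Sets in Linear Programs.* ORSA Journal on Computing 3, 157-168.

[7] Chuzhoy, J., R. Mosenzon and O. Trabelsi. 2026. *Faster Algorithms for Global Minimum Vertex-Cut in Directed Graphs.* Proceedings of SODA 2026. arXiv:2512.24355.

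[8] Edmonds, J. 1973. *Edge-Disjoint Branchings.* In Combinatorial Algorithms, 91-96.

[9] Fleischmann, H., J. Li, T. Saranurak and B. Wang. 2026. *Directed Global Minimum Cut in Almost-Linear Time.* arXiv:2610.10898.

[10] Gale, D. 1957. *A Theorem on Flows in Networks.* Pacific Journal of Mathematics 7, 1073-1082.

[11] Goldberg, A. V. and R. E. Tarjan. 1988. *A New Approach to the Maximum Flow Problem.* Journal of the ACM 35, 921-940.

[12] Greenberg, H. J. 1993. *How to Analyze the Results of Linear Programs, Part 3: Infeasibility Diagnosis.* Interfaces 23, 120-139.

[13] Hao, J. and J. B. Orlin. 1994. *A Faster Algorithm for Finding the Minimum Cut in a Directed Graph.* Journal of Algorithms 17, 424-446.

[14] Joormann, I., J. B. Orlin and M. E. Pfetsch. 2016. *A Characterization of Irreducible Infeasible Subsystems in Flow Networks.* Networks 68, 121-129.

[15] Luby, M. 1986. *A Simple Parallel Algorithm for the Maximal Independent Set Problem.* SIAM Journal on Computing 15, 1036-1053.

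[16] Mosenzon, R. 2026. *Almost-Optimal Approximation Algorithms for Global Minimum Cut in Directed Graphs.* Proceedings of STOC 2026, 106-117. arXiv:2512.09080.

[17] Quanrud, K. 2026. *Approximating Directed Connectivity in Almost-Linear Time.* Proceedings of STOC 2026, 1540-1547. arXiv:2512.00176.

[18] Wice, A. 2026. *Maximum Flow and Minimum-Cost Flow in Near-Linear Time.* arXiv:2612.21496.

[19] Williams, R. 2005. *A New Algorithm for Optimal 2-Constraint Satisfaction and Its Implications.* Theoretical Computer Science 348, 357-365.
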